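# The exact rate of normal approximation for $M$-estimators under strong mixing and local misspecification

Claude

*Autonomous unpublished manuscript*

SUMMARY

Pandhare and Ramanathan (2018) based their focused information criterion, FIC, on a limit theorem for $M$-estimators of a strong mixing process under local misspecification. We determine the rate of convergence in this theorem. If the mixing coefficients are $O(t^{-a})$ for some $a>1$, the error of the normal approximation over convex sets is $O(n^{-(a-1)/(2a+2)})$. The bound holds in every dimension, for bounded estimating functions that may be discontinuous and non-monotone, and it needs neither a likelihood nor a Markov structure. We show that the exponent is best possible for every $a>1$. We also correct the mean and covariance of the limit law, and show that the FIC approximates the actual mean squared error at the same rate.

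## 1. INTRODUCTION

The focused information criterion of Claeskens and Hjort (2003) ranks models by a normal approximation to the estimator of a chosen focus parameter; Claeskens and Hjort (2026) give a recent account. Pandhare and Ramanathan (2018) extended it to $M$-estimators of stationary processes. Their Theorem 2 asserts asymptotic normality under $\theta_n=\theta_0+n^{-1/2}\delta$ when the estimating function is continuous and the mixing coefficients decay faster than $t^{-3}$. It does not say how accurate the approximation is.

For independent observations, Bentkus et al. (1997) obtained the rate $n^{-1/2}$ for a scalar parameter, and Paulauskas (1996) obtained $n^{-1/4}(\log n)^{3/4}$ in several dimensions. Shao and Zhang (2022) proved bounds over convex sets, of order $n^{-1/2}$ for smooth criteria and $n^{-1/2}\log n$ for Lipschitz estimating functions. Portnoy (2012) reached $n^{-1/2}(\log n)^{3/2}$ for regression quantiles through their exact density.

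Less is known under dependence. Hervé et al. (2012) treat smooth scalar $M$-estimators of geometrically ergodic Markov chains. Debaly and Zotsa-Ngoufack (2026) obtain $n^{-1/2}\log n$ for projections of quasi-likelihood estimators. The closest work under polynomial strong mixing is that of Lahiri and Sun (2009). They state the rate $n^{-1/2}$ for a sample quantile, with a mixing exponent above 12 and further approximate Markov and non-degeneracy conditions.

We show that for general $M$-estimators the worst-case rate is exactly
$$\lambda=\lambda_n=n^{-1/2+1/(a+1)},$$
for every $a>1$ and in every dimension. We know of no earlier sharp rate for this class under polynomial mixing. Bounding the remainder of the linear representation would not suffice, since that remainder has order $n^{-1/4}$ even for the median of independent observations. Instead we smooth the estimating equation at a random local scale and show that the remainder acts only at second order. A separate argument at each frequency scale keeps the mixing condition independent of the dimension.

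Several ingredients are borrowed. Portnoy (2012) discusses why the remainder should act at second order, and Almudevar et al. (2000) use Jacobian formulae for $M$-estimators. The covering argument is Huber's (1967). Our random scale resembles the minimal radius of stochastic homogenization (Gloria et al., 2020). The characteristic function arguments adapt Tikhomirov (1980) and Heinrich (1982).

## 2. PRELIMINARIES

### 2·1. *Notations and assumptions*

Let $\{Y_t,t\in\mathbb Z\}$ be a process with law $P$; each $Y_t$ may contain several lagged observations. Let $\Theta\subset\mathbb R^k$ be a Borel set, let $\psi(y,\vartheta)\in\mathbb R^k$ be jointly measurable, and put $\phi(\vartheta)=E\psi(Y_0,\vartheta)$. Fix $a>1$ and $L\ge1$.

*Assumption* 1 (*A1*). The process is strictly stationary. For $t\ge1$, the strong mixing coefficient $\alpha_t$ between $\sigma(Y_s,s\le0)$ and $\sigma(Y_s,s\ge t)$ is at most $Lt^{-a}$.

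*Assumption* 2 (*A2*). $|\psi|\le L$.

*Assumption* 3 (*A3*). The function $\omega(y,\vartheta,r)=\sup_{|\vartheta'-\vartheta|\le r}|\psi(y,\vartheta')-\psi(y,\vartheta)|$ is measurable in $(y,\vartheta)$, and $E\omega(Y_0,\vartheta,r)\le Lr$ for all $\vartheta\in\Theta$ and $r>0$.

*Assumption* 4 (*A4*). There are a point $T=T(P)$ and a matrix $\dot\phi$ with inverse $D$, $|D|\le L$, such that $\Theta$ contains the ball of radius $1/L$ about $T$ and
$$|\phi(\vartheta)-\dot\phi\,(\vartheta-T)|\le L|\vartheta-T|^2,\qquad |\vartheta-T|\le L|\phi(\vartheta)|\qquad(\vartheta\in\Theta).$$

*Assumption* 5 (*A5*). With $\Gamma_t=E\{\psi(Y_0,T)\psi(Y_t,T)^{\rm T}\}$, the eigenvalues of $\Omega=\sum_{t\in\mathbb Z}\Gamma_t$ are at least $1/L$.

An $M$-estimator is any measurable $\hat\theta\in\Theta$ satisfying
$$\Big|\sum_{t=1}^n\psi(Y_t,\hat\theta)\Big|\le\inf_{\vartheta\in\Theta}\Big|\sum_{t=1}^n\psi(Y_t,\vartheta)\Big|+Ln^{1/(a+1)}.\tag{1}$$
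Every exact root qualifies. Put $V=D\Omega D^{\rm T}$, and let $\Phi_V$ denote the law $N_k(0,V)$.

Under local misspecification we have a family $\{P_\theta\}$, indexed by a neighbourhood of $\theta_0$, whose members satisfy A1–A5 with common $a$ and $L$. We write $\dot\phi(\theta)$, $\Gamma_t(\theta)$, and so on for the quantities computed under $P_\theta$.

*Assumption* 6 (*A6*). $|\dot\phi(\theta)-\dot\phi(\theta_0)|\le L|\theta-\theta_0|$ and $|\Gamma_t(\theta)-\Gamma_t(\theta_0)|\le L(1+|t|)|\theta-\theta_0|$ for all $t$.

### 2·2. *Discussions of assumptions*

The condition $\sum t^2\alpha_t^{1-2/b}<\infty$ of Pandhare and Ramanathan gives the rate in A1 with $a=3b/(b-2)>3$, and then $\lambda_n=o(n^{-1/4})$. They define the coefficient with $\sigma(Y_0)$ in place of the whole past. We use the standard definition, which agrees with theirs for Markov chains. They assume bounded observations and, in their Theorem A1, a bounded influence curve. We retain only the second requirement, and we drop continuity of $\psi$ and differentiability of the likelihood.

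In return we require Huber's (1967) condition A3, which allows jumps, the quantitative conditions A4–A6, and uniformity in $\theta$. When $T(P_\theta)=\theta$, the second part of A6 holds, with a larger $L$, if the laws of $(Y_0,\ldots,Y_t)$ under $\theta$ and $\theta_0$ are within $O\{(1+t)|\theta-\theta_0|\}$ in total variation.

We use three standard inequalities (Rio, 2017, Theorems 1.1, 2.1 and 6.2). Real variables bounded by one and separated by a time gap $t$ have covariance at most $4\alpha_t$ in absolute value. Further, suppose A1 holds, $|f|\le1$ and $Ef(Y_0)=0$. Put $S_\ell=\sum_{t=1}^\ell f(Y_t)$ and $\varsigma^2=\sum_{t,t'\le\ell}|{\rm cov}\{f(Y_t),f(Y_{t'})\}|$. Then, for all $p\ge1$ and $x>0$,
$$ES_\ell^4\le C\Big(\ell^2+\ell\sum_{t=1}^{\ell}t^{2-a}\Big),\qquad P(|S_\ell|>x)\le C_p\{(\varsigma^2/x^2)^p+\ell x^{-a-1}\}.\tag{2}$$

## 3. ASYMPTOTIC THEORY

### 3·1. *Auxiliary results*

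Constants $C,c>0$ depend only on $(k,a,L)$ and on fixed auxiliary parameters, and we may assume that $n$ is large. By A1–A5, $\Theta$ has diameter at most $C$, $|\dot\phi|\le L$, and the eigenvalues of $V$ lie in $[c,C]$.

For an interval $I\subset\{1,\ldots,n\}$, set $\mathbb G_If=n^{-1/2}\sum_{t\in I}\{f(Y_t)-Ef(Y_0)\}$ and
$$Z_I=-D\,\mathbb G_I\psi(\cdot,T),\qquad R_I^*(u)=-D\,\mathbb G_I\{\psi(\cdot,T+n^{-1/2}u)-\psi(\cdot,T)\}.$$
We omit $I$ for the whole sample. Let $\hat h=n^{1/2}(\hat\theta-T)$. By (1), for every $u\in n^{1/2}(\Theta-T)$,
$$|e(\hat h)|\le C\{|e(u)|+\lambda\},\qquad e(u)=n^{1/2}D\phi(T+n^{-1/2}u)-Z-R^*(u).\tag{3}$$
Call $W=\mathbb G_If$ a *sum of order $\rho$* if $|f|\le C$ and $E|f(Y_0)|\le C\rho n^{-1/2}$. By A3, an increment of $R_I^*$ over a distance $\rho$ is such a sum.

LEMMA 1. *Let $W=\mathbb G_If$ with $|f|\le C$, and put $v=|I|/n$. If $W$ has order $\rho$, one may instead take $v=(|I|/n)\lambda^{1+1/a}\rho^{1-1/a}$.*

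(i) *We have $E|W|^2\le Cv$ and, for all $p\ge1$ and $x>0$,*
$$P(|W|>x)\le C_p\{(v/x^2)^p+(|I|/n)(\lambda/x)^{a+1}\}.\tag{4}$$

(ii) *For $\xi\in\mathbb R^k$, $|E\{W\exp({\rm i}\xi^{\rm T}Z)\}|\le C|\xi|v$.*

(iii) *Fix $\eta>0$. The oscillation of $R_I^*$ on a given ball of radius $\rho$ is at most $\eta\rho+\max|W|$, where the maximum is over at most $C_\eta$ sums of order $\rho$ over $I$. The same holds after composing $R^*_I$ with a 1-Lipschitz map, and after a further convolution with a probability density.*

*Proof.* Part (i) follows from (2), the covariance inequality, and
$$\sum_{t\ge0}\min\{(1+t)^{-a},\rho n^{-1/2}\}\le C(\rho n^{-1/2})^{1-1/a}=C\lambda^{1+1/a}\rho^{1-1/a}.$$

For (ii), fix $t\in I$ and put $\bar f=f(Y_t)-Ef(Y_0)$. Let $X_l$ be $\exp({\rm i}\xi^{\rm T}Z)$ with the summands at distance less than $l$ from $t$ deleted. For $l\ge1$, $X_l-X_{l+1}$ is a sum of two products $XX'$. In each, $X$ depends on times at most $t-l$, $X'$ depends on times at least $t+l$, and $\|X\|_\infty\|X'\|_\infty\le C|\xi|n^{-1/2}$. Applying the covariance inequality twice, or the trivial bound, gives
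$$|E\{\bar f(X_l-X_{l+1})\}|\le C|\xi|n^{-1/2}\min\{(1+l)^{-a},E|\bar f|\}.$$
This also holds for $l=0$. Sum over $l$ and $t$.

For (iii), cover the ball by boundedly many balls of radius $c\eta\rho$, with $c$ small. On each, the field differs from its value at the centre by at most
$$|D|n^{-1/2}\sum_{t\in I}\{\omega(Y_t)+E\omega(Y_0)\}\le|D|\,\mathbb G_I\omega+\eta\rho/2,$$
where $\omega$ comes from A3. Both $\mathbb G_I\omega$ and the increments between centres have order $\rho$. A 1-Lipschitz map does not enlarge the balls, and for a convolution we average $\omega$. □

LEMMA 2. *For $x\ge1$ and $p\ge1$, $P(|\hat h|>x)\le C_p\{x^{-p}+(\lambda/x)^{a+1}\}$.*

*Proof.* By A4 and (3) with $u=0$, $|\hat h|\le C\{1+|Z|+|R^*(\hat h)|\}$. Apply Lemma 1(iii) with small $\eta$ to the ball of radius $\rho$ about zero. The event $\rho/2<|\hat h|\le\rho$ then implies $1+|Z|+\max|W|\ge c\rho$. Use (4) with $v=1$ and sum over $\rho=2x,4x,\ldots$. □

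Since $a>1$, we can fix $\gamma\in(0,1/(2a))$ such that
$$(1-\gamma)(1+1/a)\ge1+\gamma,\qquad(1-\gamma)(1/2-\gamma)(a+1)\ge1+\gamma.\tag{5}$$
A small exponent $\kappa>0$, depending on $(k,a)$, will be chosen last. A quantity is *negligible* if it is $O(\lambda n^{-c_0+C_0\kappa})$, with $c_0,C_0>0$ depending on $(k,a)$ but not on $\kappa$. Multiplication by $n^{C\kappa}$ or by powers of $\log n$ preserves this property. We write $\approx$ for equality up to a negligible term.

The dyadic scales are $\rho_j=2^j\lambda$, $j\ge-1$. Let $s_0$ and $s_1$ be the largest ones not exceeding $n^{-\kappa}$ and $\lambda^{1/2+\gamma}$ respectively. Put $\ell(s)=\lceil n^{1+\kappa}s^2\rceil$, and let $I_1,I_2$ be the first and second halves of the sample.

For a kernel $K$, write $K_s(x)=s^{-k}K(x/s)$. Fix even Schwartz functions $K$ and $\Lambda$ whose Fourier transforms vanish outside the unit ball. We take $K$ to be a probability density, and the transform of $\Lambda$ to equal one on the ball of radius $1/2$. Put $H(x)=(1+|x|)^{-k-4}$.

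The next lemma, proved in the Appendix, allows us to evaluate a random function at the random point $Z$. All random functions are jointly measurable.

LEMMA 3. *Let $s\le s_0$ be dyadic, and let $f$ be a random function on $\mathbb R^k$, determined by the sample, with $|f|\le C$.*

(i) *If $f$ does not involve the last $\ell(s)$ observations, or does not involve the first $\ell(s)$, then $E\{f*(\Lambda_s-\Lambda_{2s})(Z)\}\approx0$.*

(ii) *Suppose $f$ involves only the observations in $I$, where $I$ is $I_1$, $I_2$ or empty. Then $E\{f*K_\lambda(Z)\}\approx E\{f*K_\lambda(Z_I+G)\}$, where $G\sim N_k\{0,(1-|I|/n)V\}$ is independent of the data.*

(iii) *Let $s\ge\lambda$. Let $B(x)\in[0,1]$ involve only one half of the sample, with $EB(x)\le\pi$ for all $x$. If $w\ge0$ is non-random and $(wB)*H_s\le C$, then, up to a negligible term,*
$$E\{(wB)*H_s(Z)\}\le C\pi^{1-\gamma}\int wH .$$

### 3·2. *The rate under a single law*

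THEOREM 1. *Under A1–A5 there are $C,c>0$, depending only on $(k,a,L)$, such that for every $n$, every $M$-estimator and every convex Borel set $A$,*
$$\big|P\{n^{1/2}(\hat\theta-T)\in A\}-\Phi_V(A)\big|\le C\lambda_n\big[\{1+{\rm dist}(0,\partial A)\}^{-3}+n^{-c}\big].$$

*Proof.* We may assume $\partial A\ne\emptyset$. Put $d(u)={\rm dist}(u,\partial A)$ and $g(u)=\{1-{\rm dist}(u,A)/\lambda\}_+$. Then $g=1_A$ on $\{d>\lambda\}$, and $|\nabla g|\le\lambda^{-1}1\{d\le\lambda\}$ almost everywhere. By convexity, $\{d\le\rho\}$ has volume at most $C\rho s^{k-1}$ within any ball of radius $s\ge\rho$. Summing over cubes gives, for $s\ge\lambda$ and $\rho>0$,
$$|\nabla g|*H_s\le\frac Cs,\qquad\int|\nabla g|H\le\frac{C}{\{1+d(0)\}^{3}},\qquad\int\Big(1\wedge\frac\rho d\Big)^2H\le\frac{C\rho}{\{1+d(0)\}^{3}}+C(1\wedge\rho^2).\tag{6}$$
The final term accounts for the region $|u|\le d(0)/2$ when $d(0)>1$. Call an error *admissible* if it is at most $C\lambda\{1+d(0)\}^{-3}$ plus a negligible term. It suffices to show that $P(\hat h\in A)-\Phi_V(A)$ is admissible.

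*Step 1: a regularized equation.* Let $\Pi(u)=u\min\{1,(2n^\kappa/|u|-1)_+\}$. This map is 1-Lipschitz, is the identity for $|u|\le n^\kappa$, and vanishes for $|u|\ge2n^\kappa$. Let $I_1'=I_1$, and let $I_2'$ be $I_2$ without its last $\ell(s_1)$ indices. Put $R^i=R^*_{I_i'}\circ\Pi$ for $i=1,2$. Omitting the superscript $i$ will mean summing over it.

Let $J$ be the least integer with $\rho_{J-1}>2n^\kappa$, and let $\chi$ be a smooth density supported in the unit ball. Define $R^i_{\rho_j}=R^i*\chi_{\rho_j}$ for $0\le j<J$, and $R^i_{\rho_j}=0$ for $j\ge J$. Define $R^i_\sigma$ for all $\sigma\ge\lambda$ by linear interpolation, and set
$$\Delta_j^i=R^i_{\rho_j}-R^i_{\rho_{j+1}}.$$
For fixed $u$, both $\Delta^i_j(u)$ and $\rho_j\nabla R^i_{\rho_j}(u)$ are sums of order $\rho_j$, and every $R^i_\sigma(u)$ has order $n^\kappa$.

Fix a small $\eta>0$. For $j\ge0$ and $y\in\rho_j\mathbb Z^k$, Lemma 1(iii) bounds the oscillation of $R^i$ on the ball of radius $2k\rho_j$ about $y$ by $\eta\rho_j+\max|W|$. Call $(j,y)$ *$i$-bad* if $\max|W|>\eta\rho_j$. By Chebyshev's inequality this has probability at most $C2^{-j(1+1/a)}$, and it is impossible when $\rho_j>Cn^{1/2}$. Define
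$$r(u)=\lambda\vee\sup\{2k\rho_j-|u-y|:(j,y)\text{ is 1-bad or 2-bad}\}.$$
The function $r$ is 1-Lipschitz. If $\sigma\ge r(u)$, take $\rho_j\in[\sigma,2\sigma)$ and a lattice point $y$ nearest to $u$. The pair $(j,y)$ cannot be bad, so
$$\text{the oscillation of $R^i$ on }\{u':|u'-u|\le\sigma\}\text{ is at most }4\eta\sigma\qquad(\sigma\ge r(u)).\tag{7}$$

Every ball of radius $\rho_{J-1}$ contains a point where $R^i=0$. Hence $|\Delta_j^i(u)|$ is bounded by the oscillation of $R^i$ within distance $\rho_{j+1}$ of $u$, including when $j=J-1$. By (7), the derivatives of $R^i_\sigma(u)$ in $u$ and $\sigma$ are therefore at most $C_k\eta$ whenever $\sigma\ge r(u)$. For small $\eta$, it follows that
$$\tilde R_\sigma(u)=R_{\sigma\vee r(u)}(u)$$
is $1/2$-Lipschitz in each of $u$ and $\sigma$. Thus $u=x+\tilde R_\sigma(u)$ has a unique solution $u=h_\sigma(x)$, and $h_{\rho_J}(x)=x$. None of these objects involves the last $\ell(s_1)$ observations.

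We collect the error terms in one function. Let $B^i_j(u)=1$ if some $i$-bad pair $(j,y)$ has $|u-y|<2k\rho_j$, and otherwise let
$$B_j^i(u)=1\wedge\{|\nabla R^i_{\rho_j}(u)|^2+|\nabla R^i_{\rho_{j+1}}(u)|^2+\rho_j^{-2}|\Delta^i_j(u)|^2\}.$$
By Lemma 1(i), $EB^i_j(u)\le C2^{-j(1+1/a)}$. Put
$$\mathcal E=\Big(1\wedge\frac\lambda d\Big)^2+\sum_{i=1}^2\sum_{j\ge0}(j+1)\Big\{\Big(1\wedge\frac{\rho_j}d\Big)^2B^i_j+|\nabla g|\,(s_1\wedge\rho_jB^i_j)\Big\}.$$
There are $O(\log n)$ terms. Apply Lemma 3(iii) to each, taking $w=\rho_j|\nabla g|$ and $B=(s_1/\rho_j)\wedge B^i_j$ for those containing $\nabla g$. By (5) and (6), up to a negligible term,
$$E\{\mathcal E*H_{s_1}(Z)\}\le C\sum_{j\ge0}(j+1)2^{-j(1+\gamma)}\big[\rho_j\{1+d(0)\}^{-3}+1\wedge\rho_j^2\big].\tag{8}$$
The right side is at most $C\lambda\{1+d(0)\}^{-3}+C\lambda^{1+\gamma}\log n$, so it is admissible.

*Step 2: a good event.* Let $\mathcal G$ be the event on which

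(a) $|\hat h|\le n^\kappa$ and $|Z|\le n^\kappa/2$;

(b) $|R^*(u)-R(u)|\le\lambda$ for all $|u|\le n^\kappa$;

(c) $|R^i_{\rho_j}(u)|\le s_1$ for all $i,j$ and all $|u-Z|\le n^\kappa s_1$.

We show that its complement lies in an event of negligible probability. For (a), use Lemma 2 and (4).

For (b), note that $\ell(s_1)/n\le Cn^\kappa\lambda^{1+2\gamma}$. By A3, the difference is at most $W+Cn^{2\kappa}\lambda^{1+2\gamma}$, where $W$ is a single sum of order $n^\kappa$ over the last $\ell(s_1)$ indices. Apply (4) with $x=\lambda/2$ and large $p$.

For (c), any sum $W$ of order $n^\kappa$ has $v/s_1^2\le Cn^\kappa\lambda^{1/a-2\gamma}$, a negative power of $n$. Hence (4) gives
$$P(|W|>s_1/2)\le C\lambda^{(1/2-\gamma)(a+1)}.\tag{9}$$
Partition $\mathbb R^k$ into cubes of side $s_1$. On each cube, Lemma 1(iii) gives $|R^i_{\rho_j}|\le s_1/2+\max|W|$, with boundedly many sums of order $n^\kappa$. For given $i$, mark the cube if this maximum exceeds $s_1/2$ for some $j<J$. Let $B^i(x)$ indicate that a marked cube lies within $2n^\kappa s_1$ of $x$. Its mean is at most $n^{C\kappa}$ times the bound in (9). If (c) fails, then $B^i*H_{s_1}(Z)\ge c$ for some $i$. By Lemma 3(iii) and (5), this has negligible probability.

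On $\mathcal G$ we have $|\tilde R_\sigma(Z)|\le2s_1$, and therefore
$$|Z-u+\tilde R_\sigma(u)|\ge|Z-u|/2-2s_1\quad\text{for all }u,\sigma.\tag{10}$$

*Step 3: replacing the estimator.* Work on $\mathcal G$ and let $u_0=h_\lambda(Z)$. By (10), $|u_0|\le n^\kappa$, and by (7), $|u_0-Z-R(u_0)|\le Cr(u_0)$. By A4 and (b), $e(u)=u-Z-R(u)+O(\lambda)$ for $|u|\le n^\kappa$. Thus (3) yields
$$|\hat h-u_0|\le Cr(u_0)+|R(\hat h)-R(u_0)|.$$
It follows from (7) that $|\hat h-u_0|\le Cr(u_0)$. Since $h_\lambda$ and $r$ are Lipschitz and $r\ge\lambda$, the point $u=h_\lambda(Z-\lambda y)$ satisfies $|\hat h-u|\le C(1+|y|)r(u)$ for every $y$. Consequently,
$$|1_A(\hat h)-g(u)|\le C(1+|y|^2)\bar g(u),\qquad\bar g=(1\wedge r/d)^2\le C\mathcal E.$$
Put $f=g\circ h_\lambda$, $\bar f=\bar g\circ h_\lambda$ and $\bar K(y)=(1+|y|^2)K(y)$. Integration against $K(y)$ gives
$$|1_A(\hat h)-f*K_\lambda(Z)|\le C\bar f*\bar K_\lambda(Z)\quad\text{on }\mathcal G.$$

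Convolution with $\Lambda_{\lambda/2}$ leaves $K_\lambda$ and $\bar K_\lambda$ unchanged. Sum Lemma 3(i) over the dyadic scales $\lambda/2\le s<s_1$. This shows that both kernels may be convolved with $\Lambda_{s_1}$ at a negligible cost in expectation. Now $|\bar K_\lambda*\Lambda_{s_1}|\le CH_{s_1}$. The substitution $x=u-\tilde R_\lambda(u)$ and (10) give
$$\bar f*H_{s_1}(Z)\le C\bar g*H_{s_1}(Z)\le C\mathcal E*H_{s_1}(Z)\quad\text{on }\mathcal G.$$
As $f$ and $\bar f$ are bounded, the complement of $\mathcal G$ contributes negligibly. Writing $Q^s=K_\lambda*\Lambda_s$, we conclude from (8) that
$$P(\hat h\in A)-E\{f*Q^{s_1}(Z)\}\quad\text{is admissible}.$$

Similarly, Lemma 3(i) and (ii) give $E\{g*Q^{s_1}(Z)\}\approx\int g*K_\lambda\,d\Phi_V$. This differs admissibly from $\Phi_V(A)$, because $|g*K_\lambda-1_A|\le C(1\wedge\lambda/d)^2$. It remains to treat $E\{(f-g)*Q^{s_1}(Z)\}$.

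*Step 4: removing the remainder one scale at a time.* The map $(\sigma,u)\mapsto(\sigma,u-\tilde R_\sigma(u))$ is bi-Lipschitz. Hence $\partial_\sigma h_\sigma=({\rm Id}-\nabla\tilde R_\sigma)^{-1}\partial_\sigma\tilde R_\sigma$ almost everywhere, the right side being evaluated at $h_\sigma$. For $\rho_j<\sigma<\rho_{j+1}$, the derivative $\partial_\sigma\tilde R_\sigma(u)$ is $-\Delta_j(u)/\rho_j$ if $r(u)<\sigma$, and zero if $r(u)>\sigma$. Integrate the derivative of $g\{h_\sigma(x)\}$ and change variables from $x$ to $u$. With ${\rm adj}$ denoting the adjugate matrix,
$$(f-g)*Q^{s_1}(Z)=\sum_{j=0}^{J-1}\int_{\rho_j}^{\rho_{j+1}}\frac{d\sigma}{\rho_j}\int_{r(u)<\sigma}Q^{s_1}\{Z-u+R_\sigma(u)\}\,\nabla g^{\rm T}\,{\rm adj}({\rm Id}-\nabla R_\sigma)\,\Delta_j\,du.\tag{11}$$
Let $[\cdot]$ denote projection onto the ball of radius $2s_1$ about zero. We replace the inner integral in (11) by $M^1_\sigma+M^2_\sigma$, where
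$$M^i_\sigma=\int Q^{s_1}\{Z-u+[R_\sigma(u)]\}\,\nabla g(u)^{\rm T}[\Delta^i_j(u)]\,du.$$

On $\mathcal G$, the region $|u-Z|>n^\kappa s_1$ contributes $O(n^{-1})$ to either expression, by (10) and the rapid decay of the kernel. On the remaining region the projections have no effect, and the kernel is bounded by $CH_{s_1}(Z-u)$. There are two cases.

If $r(u)<\sigma$, then $|\nabla R^i_{\rho_j}|$, $|\nabla R^i_{\rho_{j+1}}|$ and $|\Delta^i_j|/\rho_j$ are bounded at $u$, by (7). Therefore
$$|\{{\rm adj}({\rm Id}-\nabla R_\sigma)-{\rm Id}\}\Delta_j|\le C|\nabla R_\sigma||\Delta_j|\le C\sum_i(s_1\wedge\rho_jB_j^i).$$

If $r(u)\ge\sigma>\lambda$, the definition of $r$ supplies $i,l$, depending only on $u$, with $B^i_l(u)=1$ and $r(u)\le C\rho_l$. By (7) and (c), $|\Delta_j(u)|\le C(s_1\wedge\rho_l)$. This case occurs for at most $C(l+1)$ values of $j$.

The total replacement error on $\mathcal G$ is thus at most $C\mathcal E*H_{s_1}(Z)+Cn^{-1}\log n$. The left side of (11) is bounded, and $|M^i_\sigma|\le C$ by (6), so the complement of $\mathcal G$ again contributes negligibly. In view of (8), it remains to prove that $EM^i_\sigma\approx0$ uniformly in $\sigma$.

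*Step 5: the first-order term.* Take $i=1$. For $i=2$, use the first observations in place of the last. Write $\Delta=\Delta^1_j$, and decompose the kernel in $M^1_\sigma$ over dyadic scales:
$$Q^{s_1}=\sum_{s_1\le s<s_0}(Q^s-Q^{2s})+Q^{s_0}.$$

For the term at scale $s$, let $W(u)$ be the contribution of the last $\ell(s)$ observations to $R_\sigma(u)$. Replacing $R_\sigma$ by $R_\sigma-W$ changes the integrand by at most
$$CH_s(Z-u)|\nabla g|\,\frac{s_1\wedge|W|}{s}\,(s_1\wedge|\Delta|)\le CH_s(Z-u)|\nabla g|\Big(s_1\wedge\frac{|W|^2}{s^2}+s_1\wedge|\Delta|^2\Big).$$
Each of the last two minima involves only one half of the sample. By Lemma 1(i), each has mean at most $Cn^{2\kappa}\lambda^{1+1/a}$. The expected change is negligible by Lemma 3(iii), (5) and (6).

After this replacement, the term equals $F*(\Lambda_s-\Lambda_{2s})(Z)$, where
$$F(x)=\int Q^{s/2}\{x-u+[R_\sigma(u)-W(u)]\}\,\nabla g(u)^{\rm T}[\Delta(u)]\,du.$$
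Here $|F|\le Cs_1/s\le C$, and $F$ does not involve the last $\ell(s)$ observations. The expectation is negligible by Lemma 3(i).

Finally, $Q^{s_0}$ and its gradient are bounded by $n^{C\kappa}$. Also $\Delta$ vanishes for $|u|>Cn^\kappa$, and $|\nabla g|$ has integral at most $n^{C\kappa}$ over the remaining ball. So it suffices to bound the expected integrand at each fixed $u$. Deleting $[R_\sigma]$ from the kernel and replacing $[\Delta]$ by $\Delta$ costs at most
$$n^{C\kappa}\{E(|R_\sigma||\Delta|)+E(|\Delta|;|\Delta|>2s_1)\}.$$
This is negligible by the Cauchy–Schwarz inequality, Lemma 1(i) and (9). What remains is $E\{Q^{s_0}(Z-u)\Delta(u)\}$. By Fourier inversion and Lemma 1(ii), it is $O(n^{C\kappa}\lambda^{1+1/a})$. Choosing $\kappa$ small enough completes the proof. □

### 3·3. *Local misspecification*

The following is our improvement of Theorem 2 of Pandhare and Ramanathan (2018).

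THEOREM 2. *Let $\{P_\theta\}$ satisfy A1–A6, with $T(P_\theta)=\theta$. For every $n$, every $M$-estimator and every $\delta$ such that $\theta_n=\theta_0+n^{-1/2}\delta$ belongs to the family,*
$$\sup_{A\ {\rm convex}}\big|P_{\theta_n}\{n^{1/2}(\hat\theta-\theta_0)\in A\}-\Phi_{V(\theta_0)}(A-\delta)\big|\le C\Big(\frac{1+|\delta|}{n^{1/2}}\Big)^{(a-1)/(a+1)},$$
*where $C$ depends only on $(k,a,L)$. In particular, the error is $O(\lambda_n)$ for bounded $\delta$, and it tends to zero whenever $|\delta|=o(n^{1/2})$.*

*Proof.* Apply Theorem 1 under $P_{\theta_n}$ to $A-\delta$. With $x=|\theta_n-\theta_0|\le C$, A1 and A6 give
$$|V(\theta_n)-V(\theta_0)|\le Cx+C\sum_{t\ge1}\min(t^{-a},tx)\le Cx^{(a-1)/(a+1)}.\tag{12}$$
Both matrices have eigenvalues in $[c,C]$. The total variation distance between the two centred normal laws therefore satisfies the same bound. □

*Remark* 1. Pandhare and Ramanathan state the limit with covariance $D\Gamma_0D^{\rm T}$ and mean $-DE(\psi S^{\rm T})\delta$, where $S$ is the conditional score. This agrees with Theorem 2 when $\psi$ is a martingale difference and $E(\psi S^{\rm T})=-\dot\phi$, but not in general. Consider the sample mean in $X_t-\theta=(X_{t-1}-\theta)/2+e_t$, where the errors are centred and bounded, with a smooth density of finite Fisher information. Their formula gives $N(\delta/2,\Gamma_0)$, whereas the limit is $N(\delta,3\Gamma_0)$.

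### 3·4. *Optimality of the rate*

THEOREM 3. *For every $a>1$ there are $L$ and $c>0$ with the following properties.*

(i) *For $k=1$ there is a fixed family satisfying the hypotheses of Theorem 2, with $\psi$ almost surely continuous, whose largest root satisfies $P_{\theta_0}(\hat\theta>\theta_0)\ge1/2+c\lambda_n$ for all large $n$.*

(ii) *For $k=2$ and each large $n$, there is a pair $(P,\psi)$ satisfying A1–A5 for which roots exist and every measurable choice of root satisfies $P(\hat\theta_1\le T_1)\ge1/2+c\lambda_n$.*

In both cases the normal approximation is $1/2$. Part (ii) shows that the rate is not merely the result of a poor choice among several roots. Appending independent sample means extends the examples to larger $k$.

*Proof.* (i) For $j\ge1$ let $x_j=2^{-aj}$. Independently for every $j$ and every time, start a run of length $2^j$ with probability $2^{-j}x_j$. Let $\zeta_{t,j}$ indicate that a run of type $j$ covers $t$, so that $E\zeta_{t,j}\le x_j$. Let the $e_t$ be independent and uniform on $[-1,1]$, independently of the runs. Let $\chi_j$ be the tent function of height one on $[x_j,2x_j]$; these supports are disjoint. For $|\theta|\le1/2$, $\theta_0=0$ and $\Theta=[-2,2]$, put
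$$Y_t=(\theta+e_t,\zeta_{t,1},\zeta_{t,2},\ldots),\qquad\psi(Y_t,\vartheta)=\theta+e_t-\vartheta+\sum_j\chi_j(\vartheta)(\zeta_{t,j}-E\zeta_{t,j}).$$

Deleting the runs started by time zero makes $(Y_s)_{s\ge t}$ independent of the past. It changes this sequence with probability at most $\sum_{2^j>t}x_j\le Ct^{-a}$, which proves A1. Since $\chi_j$ has slope $2/x_j$, $E\omega(Y_0,\vartheta,r)\le9r$. Moreover $\psi$ is bounded, $\phi(\vartheta)=\theta-\vartheta$, $\Omega\ge1/3$ and $|\Gamma_t(\theta)-\Gamma_t(0)|\le|\theta|$. Thus A2–A6 hold. Almost surely only finitely many $\zeta_{t,j}$ are nonzero at each $t$, so $\psi$ is continuous.

Take $\theta=0$, and choose $j$ with $2^{(a+1)j}\le n<2^{(a+1)(j+1)}$. The expected number of type $j$ runs starting in the sample lies in $[1,2^{a+1}]$. Hence, with bars denoting sample means, $\bar\zeta_j\ge4x_j$ with probability bounded away from zero.

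The averaged estimating function is negative at 2. It is positive at zero if $\bar e>0$, and positive at $3x_j/2$ if $\bar e\ge-x_j$ and $\bar\zeta_j\ge4x_j$. By independence and the local central limit theorem,
$$P_0(\hat\theta>0)\ge\tfrac12+cP(-x_j\le\bar e\le0)\ge\tfrac12+c'n^{1/2}x_j\ge\tfrac12+c'\lambda_n.$$

(ii) Put $m=\lfloor n^{1/(a+1)}\rfloor$ and $x=m/n$, so that $n^{1/2}x\sim\lambda_n$. Let the $\nu_t$ be independent, equal to $1$ or $-1$ with probability $1/n$ each and zero otherwise. Put $\zeta_t={\rm sign}(\nu_{t-m+1}+\cdots+\nu_t)$. Take independent $e_t$, uniform on $[-1,1]^2$, and a small fixed $\varepsilon>0$. With $Y_t=(e_t,\zeta_t)$ and $\Theta=[-2,2]^2$, set
$$\psi(Y_t,\vartheta)=e_t-\vartheta+\varepsilon\zeta_t\{\cos(\vartheta_2/x),\sin(\vartheta_2/x)\}^{\rm T}.$$
Here $E\zeta_t=0$ and $E|\zeta_t|\le2x$. The mixing coefficients are at most $Cx\le Cm^{-a}$ and vanish for $t\ge m$. So A1–A5 hold with $T=0$ and with $L$ independent of $n$.

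Let $N=m^{-1}\sum_{t=1}^n\zeta_t$. Then $EN^4\le C$, because $|N|$ is at most the number of nonzero $\nu_t$ involved. Also $EN^2\ge c$, because $N=1$ with probability bounded away from zero. With $z=\varepsilon N$ and $y=\hat\theta_2/x$, the estimating equations are
$$y-z\sin y=\bar e_2/x,\qquad\hat\theta_1=\bar e_1+xz\cos y.$$
They always have a solution in $\Theta$.

When $|z|<1$, the solution $y$ is unique and does not involve $\bar e_1$. Modulo $2\pi$, $\bar e_2/x$ converges in total variation to the uniform law. Hence, uniformly in $|z|<1$,
$$E(\cos y\mid z)=\frac1{2\pi}\int_0^{2\pi}\cos u\,(1-z\cos u)\,du+o(1)=-z/2+o(1).$$
When $|z|\ge1$, we use only $\hat\theta_1\le\bar e_1+x|z|$. The density of $n^{1/2}\bar e_1$ converges uniformly to a centred normal density, with value $\varphi_0$ at zero. It follows that
$$\frac{P(\hat\theta_1\le0)-1/2}{\varphi_0n^{1/2}x}\ge\tfrac12E(z^2;|z|<1)-E(|z|;|z|\ge1)-o(1)\ge\tfrac12\varepsilon^2EN^2-\tfrac32\varepsilon^4EN^4-o(1).$$
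For small $\varepsilon$, the right side is bounded away from zero. □

## 4. THE FOCUSED INFORMATION CRITERION

Assume the hypotheses of Theorem 2. A submodel $\mathcal S$ estimates the coordinates selected by a matrix $\pi_{\mathcal S}$ and fixes the others at their values in $\theta_0$. Its estimating function is $\pi_{\mathcal S}\psi(y,\theta_0+\pi_{\mathcal S}^{\rm T}\vartheta)$, and we suppose that this function also satisfies A1–A6. Let $\hat\theta_{\mathcal S}\in\Theta$ be the resulting estimator.

Let the focus $\mu$ be twice continuously differentiable on $\mathbb R^k$. Evaluating all matrices at $\theta_0$, put
$$D_{\mathcal S}=\pi_{\mathcal S}^{\rm T}(\pi_{\mathcal S}\dot\phi\,\pi_{\mathcal S}^{\rm T})^{-1}\pi_{\mathcal S},\qquad m_{\mathcal S}=(D_{\mathcal S}\dot\phi-{\rm Id})^{\rm T}\nabla\mu,\qquad V_{\mathcal S}=\nabla\mu^{\rm T}D_{\mathcal S}\Omega D_{\mathcal S}^{\rm T}\nabla\mu,$$
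$${\rm FIC}(\mathcal S)=n\{m_{\mathcal S}^{\rm T}(\hat\theta-\theta_0)\}^2-m_{\mathcal S}^{\rm T}Vm_{\mathcal S}+V_{\mathcal S}.$$
Since $\pi_{\mathcal S}m_{\mathcal S}=0$, the contrast involves only the coordinates fixed by $\mathcal S$.

COROLLARY 1. *Under $P_{\theta_n}$, uniformly for bounded $\delta$, both $nE\{\mu(\hat\theta_{\mathcal S})-\mu(\theta_n)\}^2$ and $E\{{\rm FIC}(\mathcal S)\}$ equal $(m_{\mathcal S}^{\rm T}\delta)^2+V_{\mathcal S}+O(\lambda_n)$.*

*Proof.* Integrate Theorem 1 over half-spaces whose boundaries lie within $n^{c/3}$ of zero, and use Lemma 2 for the others. This gives
$$E\hat h=O(\lambda),\qquad E(\hat h\hat h^{\rm T})=V+O(\lambda).$$
Together with (12), this proves the assertion about the FIC. Since $|\hat h|\le Cn^{1/2}$, Lemma 2 also gives $E(n^{-1/2}|\hat h|^3+n^{-1}|\hat h|^4)=O(\lambda)$.

The same estimates apply to the submodel, centred at its population root $\theta_{\mathcal S}\in\Theta$. By A4 for the submodel, $|\theta_{\mathcal S}-\theta_0|=O(n^{-1/2})$. Then A4 and A6 for the wide model give $\pi_{\mathcal S}\dot\phi\,(\theta_{\mathcal S}-\theta_n)=O(n^{-1})$. Thus
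$$n^{1/2}(\theta_{\mathcal S}-\theta_n)=(D_{\mathcal S}\dot\phi-{\rm Id})\delta+O(n^{-1/2}).$$
A Taylor expansion of $\mu$, with remainder controlled by these moment bounds, completes the proof. □

## 5. APPLICATION: ASYMMETRIC LAPLACE AUTOREGRESSIVE MODELS

Let $X_t=\theta^{\rm T}W_t+e_t$, with $W_t=(1,X_{t-1},\ldots,X_{t-q})^{\rm T}$ and $\theta$ in a small neighbourhood of a stable value $\theta_0$. Suppose the errors are independent, with an asymmetric Laplace density $f$ whose mode is zero, and put $\tau=P(e_t\le0)$. On a closed ball $\Theta$ containing that neighbourhood in its interior, consider the weighted quantile score
$$\psi=|W_t|^{-1}W_t\{\tau-1(X_t\le\vartheta^{\rm T}W_t)\}.$$
The observations are unbounded and $\psi$ is discontinuous, so the assumptions of Pandhare and Ramanathan exclude this example.

Changing the initial state translates the law of $Y_t=(X_t,\ldots,X_{t-q})$ by a geometrically small amount. For $t>q$, this law is Lipschitz in total variation under translations. Hence A1 holds for every $a$.

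The density $f$ is bounded, Lipschitz and positive. This gives A3 and A4, with $\dot\phi=-f(0)E(W_0W_0^{\rm T}/|W_0|)$. The scores are martingale differences, with $\Omega=\tau(1-\tau)E(W_0W_0^{\rm T}/|W_0|^2)$. Coupling the processes through common errors gives A6. The error in Theorem 2, for bounded $\delta$, is therefore $O(n^{-1/2+\varepsilon})$ for every $\varepsilon>0$.

## 6. CONCLUSIONS

Under strong mixing at rate $t^{-a}$, the normal approximation behind the FIC has worst-case error of exact order $n^{-1/2+1/(a+1)}$. This holds for every $a>1$, and the dimension affects only the constant. The examples in Theorem 3 explain the exponent: a sample may contain a run of length $n^{1/(a+1)}$ during which the estimating function changes rapidly near the root.

The theorems require bounded $\psi$, and they do not identify the logarithmic factors under geometric mixing. Corollary 1 uses population matrices. Estimating them adds an error that depends on the chosen estimators of $\dot\phi$ and $\Omega$.

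## APPENDIX

LEMMA A1. *Let $I$ consist of the last $\ell$ indices, and let $X$, with $|X|\le1$, be a complex function of the earlier observations.*

(i) *If $s\le s_0$ is dyadic, $\ell=\ell(s)$ and $1/(4s)\le|\xi|\le1/s$, then $E\{X\exp({\rm i}\xi^{\rm T}Z_I)\}\approx0$.*

(ii) *If $\ell\ge n/3$ and $|\xi|\le1/s_0$, then $E\{X\exp({\rm i}\xi^{\rm T}Z_I)\}\approx E(X)\exp\{-\ell\,\xi^{\rm T}V\xi/(2n)\}$.*

*Proof.* Assume $\xi\ne0$. Divide the end of $I$ into $N=\lfloor\ell/b\rfloor$ blocks of a large length $b$, and absorb the exponential of the remaining initial terms into $X$. This changes $EX$ by at most $C|\xi|(b/n)^{1/2}$.

Let $U_j$ be the contribution of block $j$ to $\xi^{\rm T}Z_I$. Then $|U_j|\le\beta=C|\xi|bn^{-1/2}$, and $b$ will be chosen so that $\beta$ is small. Put $\tau=E|U_1|^3$. The covariance inequality gives
$$v=E(U_1+U_2)^2-EU_1^2=(b/n)\{\xi^{\rm T}V\xi+O(|\xi|^2b^{1-a})\}.$$
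In particular, $EU_1^2\le Cv$ and $cv^2\le\tau\le C\beta v$.

Put $w_j=\exp({\rm i}U_j)-1$ and $\mu_r=E(w_1\cdots w_r)$. Taylor's formula and Hölder's inequality show that
$$|\mu_1|+|\mu_2|\le Cv,\qquad\mu_1+\mu_2=-v/2+O(\tau),\qquad|\mu_r|\le\tau\beta^{r-3}\quad(r\ge3).$$
The products $\Psi_j=\prod_{l=1}^j(1+w_l)$, with $\Psi_0=\Psi_{-1}=1$, satisfy
$$\Psi_j=\Psi_{j-1}+\sum_{r=1}^jw_{j-r+1}\cdots w_j\Psi_{j-r-1}.$$
For $r<j$, a full block separates the product of the $w$'s from $X\Psi_{j-r-1}$. Use the covariance inequality for these terms, and the bound $E|w_1\cdots w_j|\le Cv^{1/2}\beta^{j-1}$ for $r=j$. Then $p_j=E(X\Psi_j)$ satisfies
$$p_j=p_{j-1}+\sum_{r=1}^j\mu_rp_{j-r-1}+\epsilon_j,\qquad|\epsilon_j|\le C\beta b^{-a}+Cv^{1/2}\beta^{j-1}.$$

Let $\Xi_j$ solve the same recursion with $\epsilon_j=0$ and $\Xi_0=\Xi_{-1}=1$. The ratios $q_j=\Xi_j/\Xi_{j-1}$ obey
$$q_j=1+\sum_{r=1}^j\frac{\mu_r}{q_{j-1}\cdots q_{j-r}},\qquad q_0=1.$$
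By induction they are well defined, with $|q_j-1|\le\sum_r2^r|\mu_r|\le Cv\le1/2$. Substituting this bound back gives $q_j=1-v/2+O(\tau)$ for $j\ge2$. Therefore
$$\Xi_j=\exp\{-jv/2+O(v+j\tau)\},\qquad|\Xi_j|\le C\exp(-jv/4).$$
By linearity, $p_N=p_0\Xi_N+\sum_{j=1}^N\epsilon_j\Xi_{N-j-1}$. Hence
$$|p_N-p_0\Xi_N|\le CN\beta b^{-a}+Cv^{1/2}\exp(-Nv/4).$$

For (i), take $b=\lfloor csn^{1/2}\rfloor$ with $c$ small. Then $Nv\ge c'n^\kappa$, and
$$Nb^{-a}\le Cn^\kappa s^2(\lambda/s)^{a+1}\le Cn^\kappa\lambda^2.$$
So $p_N$ is negligible.

For (ii), take $b=\lceil n^{1/(a+1)+c_1}\rceil$ and put $a'=a\wedge2$. By (2) and the Cauchy–Schwarz inequality, $N\tau\le C|\xi|^3n^{-1/2}b^{(3-a')/2}$. The total error is at most
$$n^{C\kappa}\{n^{1/2}b^{-a}+n^{-1/2}b^{(3-a')/2}+b^{1-a}\}.$$
Since $(3-a')/2<1$, this is negligible for a small $c_1=c_1(a)>0$. For small $c_1$ and $\kappa$ we also have $\beta\to0$. □

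*Proof of Lemma* 3. Reversing time preserves A1, so we need only treat the case in which the excluded observations form a final interval $I$. For an integrable kernel $M$,
$$f*M(Z)=\int f(Z-Z_I+y)M(Z_I-y)\,dy,\tag{13}$$
and the first factor involves only observations preceding $I$.

For (i), take $M=\Lambda_s-\Lambda_{2s}$ and $|I|=\ell(s)$. By (4) with large $p$,
$$P(|Z_I|>n^\kappa s/2)\le Cn^{-1}+Cn^\kappa\lambda^2.$$
As $\Lambda$ decays rapidly, restricting (13) to $|y|\le n^\kappa s$ changes its expectation negligibly. The Fourier transform of $M$ is bounded and supported in $1/(4s)\le|\xi|\le1/s$. Insert the inversion formula and apply Lemma A1(i) for each $y$ and $\xi$. The product of the two integration volumes is at most $Cn^{k\kappa}$, which proves (i).

For (ii), put $F=f*K_\lambda=F*\Lambda_{\lambda/2}$. Summing (i) over scales gives $EF(Z)\approx E\{F*\Lambda_{s_0}(Z)\}$. Apply (13) to the observations not involved in $f$, and restrict it to $|y|\le n^\kappa$ by (4). Fourier inversion and Lemma A1(ii) replace the sum of those observations by $G$; the volume factor is now $Cn^{2k\kappa}$. The restriction on $y$ can then be removed, by the Gaussian tail bound. Finally, convolution with $\Lambda_{s_0}$ changes the density of $G$ by $O(n^{-1})$ in $L^1$. This proves (ii).

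For (iii), apply (ii) to $f=(wB)*H_s$, noting that $H_s\le CH_s*K_\lambda$. Let $Z'$ be the contribution to $Z$ of the half determining $B$. The event $|Z'|>n^\kappa$ has negligible probability. The convolution of $H_s*K_\lambda$ with the density of $G$ is at most $CH$, and $H(x-Z')\le H(x)(1+|Z'|)^{k+4}$. Up to a negligible term, the required expectation is therefore at most
$$C\int w(x)H(x)\,E\{B(x)(1+|Z'|)^{k+4};|Z'|\le n^\kappa\}\,dx.$$
For small $\kappa$, (4) gives $E\{(1+|Z'|)^{(k+4)/\gamma};|Z'|\le n^\kappa\}\le C$. Hölder's inequality now bounds the inner expectation by $C\pi^{1-\gamma}$. □
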